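# Anticonvex Duality Through Inclusions of Polar Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Penot's duality theorem for reverse convex minimization and quasiconvex maximization. Two elementary formulas reduce it to facts about polar sets, so that no biconjugation theorem and no semicontinuity property of conjugates is needed. The reverse convex program has no gap when the excluded set contains 0 and is closed convex or evenly convex, according to the dual chosen. The maximization problem has no gap when the objective has sublevel sets of the corresponding kind, is minimal at 0, and the feasible set is not $\{0\}$. One auxiliary equality, for weak\* lower semicontinuous quasi-coercive objectives, depends on the value assigned to the conjugate at the origin. We determine exactly when it holds.

**Key words:** Duality gap, Even convexity, Polar set, Quasiconvex maximization, Reverse convex program

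## 1. Introduction

Let $f$ be an extended real-valued function on a space $X$ and let $C,F\subset X$. This note concerns the programs

$$(\mathcal M)\quad \text{maximize } f(x):\ x\in F,$$
$$(\mathcal R)\quad \text{minimize } f(x):\ x\in X\setminus C.$$

Continuing work of Atteia and Elqortobi [1] and Thach [7, 8], Penot [3] studied four duals of $(\mathcal R)$ and five duals of $(\mathcal M)$. His main theorem consists of Propositions 3.1 and 4.1 of [3], which compare the values of these problems and give conditions for a zero gap. His proof first develops a theory of two conjugates: their sublevel sets, their semicontinuity, and the description of their biconjugates as quasiconvex hulls.

We show that this theory can be bypassed. If $\sharp$ denotes either the polar or the strict polar operation, the principal duals satisfy, for arbitrary data,

$$-\sup\mathcal R^\sharp=\inf f(X\setminus C^{\sharp\sharp}),\qquad -\inf\mathcal M^\sharp=\inf\{r\in\mathbb R: F\subset[f\leqslant r]^{\sharp\sharp}\}.$$

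Erasing the two bipolar signs turns the right-hand sides into $\inf\mathcal R$ and $\sup\mathcal M$. Both zero-gap results therefore come down to separating a point from a convex set. The comparisons between the other duals are read off in the same way.

The ingredients have clear antecedents. The description of conjugates by polars of sublevel sets is Volle's [11], and our formula (2.3) is a rearrangement of it. Formula (2.2) is an interchange of infima. Special cases of it occur in [3], and it appears for arbitrary relations as the pushforward property in [2, Proposition 9]. The idea of treating such programs as inclusion tests and passing to polars goes back at least to Tuy [9, 10]. Links between set containment and quasiconjugates are surveyed in [6]. Rubinov and Şimşek [4] give a related duality for quasiconvex maximization, and Singer [5] treats both programs systematically by separation. Our contribution is the reduction of all of Penot's assertions to one short lemma on values and three facts about sets.

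These tools are proved in Section 2. Sections 3 and 4 prove the two halves of the theorem, with the numbering of [3], and locate optimal solutions. Section 5 treats the biduals. Section 6 compares the proofs and gives two examples concerning statements of [3] that need qualification.

## 2. Conjugacy and polarity

Let $X$ and $Y$ be real normed, or locally convex, spaces with a separating pairing $\langle\cdot,\cdot\rangle$. Openness, closedness and lower semicontinuity (l.s.c.) in $X$ refer to a topology compatible with the pairing. Interiors in $Y$ refer to its given topology. Functions take values in $[-\infty,+\infty]$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. We write $[f\leqslant r]$ for $\{x:f(x)\leqslant r\}$.

A subset of $X$ is *evenly convex* if it is an intersection of sets $\{x:\langle x,y\rangle<r\}$ with $y\in Y$ and $r\in\mathbb R$. A function is *evenly quasiconvex* if all the sets $[f\leqslant r]$ are evenly convex.

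We use two classical theorems.

- *Hahn–Banach.* If $A\subset X$ is closed and convex and $x\notin A$, there are $y\in Y$ and $r\in\mathbb R$ with $\langle a,y\rangle<r<\langle x,y\rangle$ for all $a\in A$. If $A$ is open and convex, the same holds with $r=\langle x,y\rangle$. Thus closed convex sets and open convex sets are evenly convex.
- *Banach–Alaoglu.* A bounded weak\* closed subset of the dual of a normed space is weak\* compact. This is needed only for Proposition 4.1(e).

The symbol $\sharp$ stands for either $o$ or $\wedge$. Write $x\sim y$ for $\langle x,y\rangle>1$ when $\sharp=o$, and for $\langle x,y\rangle\geqslant1$ when $\sharp=\wedge$. The polars and conjugates of [3] are

$$A^\sharp:=\{y\in Y:\text{ no }x\in A\text{ satisfies }x\sim y\},\qquad f^\sharp(y):=-\inf\{f(x):x\sim y\}.$$

The same definitions apply with $X$ and $Y$ exchanged. Both operations reverse order, and $A^\wedge\subset A^o$, $f^o\leqslant f^\wedge$. Following [3], we call $f$ a *Thach function* if $f^o=f^\wedge$. Directly from the definition,

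$$B\subset A^\sharp\iff A\subset B^\sharp. \tag{2.1}$$

Hence $A\subset A^{\sharp\sharp}$ and $A^{\sharp\sharp\sharp}=A^\sharp$. Also $\emptyset^{\sharp\sharp}=Y^\sharp=\{0\}$, because the pairing is separating.

**LEMMA 2.1.** *For every function $f$ on $X$ and every $D\subset Y$,*

$$-\sup f^\sharp(D)=\inf f(X\setminus D^\sharp), \tag{2.2}$$
$$-\inf f^\sharp(Y\setminus D)=\inf\{r\in\mathbb R:[f\leqslant r]^\sharp\subset D\}. \tag{2.3}$$

*Proof.* Each side of (2.2) is the infimum of $f(x)$ over the pairs $(x,y)$ with $y\in D$ and $x\sim y$.

Let $v$ be the left side of (2.3). By definition, $f^\sharp\leqslant-r$ on $[f\leqslant r]^\sharp$, and $f^\sharp\geqslant-r$ outside this set. If $r>v$, then $f^\sharp>-r$ on $Y\setminus D$, so the inclusion in (2.3) holds. If the inclusion holds, then $f^\sharp\geqslant-r$ on $Y\setminus D$, so $r\geqslant v$. □

Call a set *$\sharp$-convex* if it is closed and convex (for $\sharp=o$), or evenly convex (for $\sharp=\wedge$). The next lemma collects the standard facts about sets that we need.

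**LEMMA 2.2.** *Let $A\subset X$.*

*(a) If $A$ is $\sharp$-convex and $0\in A$, then $A^{\sharp\sharp}=A$.*

*(b) One has $\operatorname{int}A^o\subset A^\wedge$ and $(A^\wedge)^o=A^{oo}$.*

*(c) If $X$ is the dual of the normed space $Y$ and $A$ is bounded and weak\* closed, then $A^\wedge$ is open.*

*Proof.* (a) Let $x\notin A$. By Hahn–Banach if $\sharp=o$, and by definition if $\sharp=\wedge$, there are $y$ and $r$ with $\langle\cdot,y\rangle<r$ on $A$ and $\langle x,y\rangle>r$ (resp. $\geqslant r$). Since $0\in A$, we have $r>0$. Then $y/r\in A^\sharp$ and $x\sim y/r$, so $x\notin A^{\sharp\sharp}$.

(b) For $0<t<1$ we have $tA^o\subset A^\wedge\subset A^o$. Every interior point of $A^o$ belongs to some such $tA^o$, which gives the inclusion. Taking polars gives $A^{oo}\subset(A^\wedge)^o\subset t^{-1}A^{oo}$. Now let $t\to1$.

(c) We may assume $A\neq\emptyset$. The function $h(y):=\sup_{a\in A}\langle a,y\rangle$ is Lipschitz because $A$ is bounded. The supremum is attained by Banach–Alaoglu, so $A^\wedge=\{y:h(y)<1\}$. □

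## 3. Duality for the reverse convex program

The four duals of $(\mathcal R)$ are

$$\begin{array}{llll}
(\mathcal R^\wedge)&\text{maximize } f^\wedge \text{ on } C^\wedge,\qquad&(\mathcal R^o)&\text{maximize } f^o\text{ on } C^o,\\
(\mathcal S)&\text{maximize } f^o\text{ on } C^\wedge,&(\mathcal T)&\text{maximize } f^\wedge\text{ on } C^o.
\end{array}$$

**PROPOSITION 3.1.** *Let $f$ and $C$ be arbitrary.*

*(a) For both choices of $\sharp$,*
$$\inf\mathcal R\leqslant-\sup\mathcal R^\sharp,\qquad -\sup\mathcal T\leqslant-\sup\mathcal R^\sharp\leqslant-\sup\mathcal S.$$

*(b) $\sup\mathcal R^o=\sup\mathcal S$.*

*(c) For a Thach function $f$, $\ \inf\mathcal R\leqslant-\sup\mathcal T=-\sup\mathcal R^o=-\sup\mathcal S$.*

*(d) If $C$ contains 0 and is evenly convex (for instance open and convex), then $\inf\mathcal R=-\sup\mathcal R^\wedge$.*

*(e) If $C$ contains 0 and is closed and convex, then*
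$$\inf\mathcal R=-\sup\mathcal R^\wedge=-\sup\mathcal R^o=-\sup\mathcal S.$$

*Proof.* Formula (2.2) gives

$$-\sup\mathcal R^\sharp=\inf f(X\setminus C^{\sharp\sharp}),\qquad-\sup\mathcal S=\inf f\big(X\setminus(C^\wedge)^o\big).$$

So the first inequality of (a) follows from $C\subset C^{\sharp\sharp}$. The others follow from $f^o\leqslant f^\wedge$ and $C^\wedge\subset C^o$. Lemma 2.2(b) gives (b), and Lemma 2.2(a) then gives (d) and (e). In (c), the problems $(\mathcal T)$ and $(\mathcal R^o)$ are identical. □

**PROPOSITION 3.2.** *Let $C$ be $\sharp$-convex with $0\in C$, and let $\bar x\notin C$. There is $\bar y\in C^\sharp$ with $\bar x\sim\bar y$. For any such $\bar y$, the point $\bar x$ solves $(\mathcal R)$ if and only if $\bar y$ solves $(\mathcal R^\sharp)$ and $f^\sharp(\bar y)=-f(\bar x)$.*

*Proof.* Existence is Lemma 2.2(a). Each side of the equivalence says that equality holds throughout

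$$\inf\mathcal R=-\sup\mathcal R^\sharp\leqslant-f^\sharp(\bar y)\leqslant f(\bar x).\qquad\square$$

The optimality of $\bar y$ cannot be omitted here; see Example 6.2.

## 4. Duality for the maximization problem

The five duals of $(\mathcal M)$ are

$$\begin{array}{llll}
(\mathcal M^\wedge)&\text{minimize } f^\wedge\text{ on } Y\setminus F^\wedge,\qquad&(\mathcal M^o)&\text{minimize } f^o\text{ on } Y\setminus F^o,\\
(\mathcal P)&\text{minimize } f^o\text{ on } Y\setminus F^\wedge,&(\mathcal Q)&\text{minimize } f^\wedge\text{ on } Y\setminus F^o,\\
(\mathcal N)&\text{minimize } f^\wedge\text{ on } Y\setminus\operatorname{int}F^o.
\end{array}$$

Put $\omega:=\sup f(X)$. The function $f$ is *quasi-coercive* if $[f\leqslant r]$ is bounded for every $r<\omega$.

**PROPOSITION 4.1.** *Let $f$ and $F$ be arbitrary.*

*(a) For both choices of $\sharp$, $\ \sup\mathcal M\geqslant-\inf\mathcal M^\sharp=\sup f^{\sharp\sharp}(F)$. Moreover,*
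$$\inf\mathcal N\leqslant\inf\mathcal M^\wedge\leqslant\inf\mathcal Q,\qquad\inf\mathcal P\leqslant\inf\mathcal M^o=\inf\mathcal Q.$$

*(b) Suppose $F\neq\{0\}$ and $f(0)=\inf f(X)$. If $f$ is evenly quasiconvex, then $\sup\mathcal M=-\inf\mathcal M^\wedge$.*

*(c) Suppose $F\neq\{0\}$ and $f(0)=\inf f(X)$. If $f$ is l.s.c. and quasiconvex, then $\sup\mathcal M=-\inf\mathcal M^o$.*

*(d) For a Thach function $f$, $\ \inf\mathcal N\leqslant\inf\mathcal P=\inf\mathcal M^\wedge\leqslant\inf\mathcal Q=\inf\mathcal M^o$.*

*(e) Let $X$ be the dual of the normed space $Y$, and let $f$ be weak\* l.s.c. and quasi-coercive. Then*
$$\inf\mathcal M^\wedge=\inf\mathcal Q=\max\{\inf\mathcal N,-\omega\}.$$

*Proof.* Write $K_r:=[f\leqslant r]$. The definition of a supremum, and (2.3) combined with (2.1), give

$$\sup\mathcal M=\inf\{r:F\subset K_r\},\qquad-\inf\mathcal M^\sharp=\inf\{r:F\subset K_r^{\sharp\sharp}\}. \tag{4.1}$$

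(a) Since $K_r\subset K_r^{\sharp\sharp}$, we get $\sup\mathcal M\geqslant-\inf\mathcal M^\sharp$. The equality with $\sup f^{\sharp\sharp}(F)$ is (2.2) for the function $f^\sharp$ and the set $F$. As in (4.1), $-\inf\mathcal Q=\inf\{r:F\subset(K_r^\wedge)^o\}$, and this equals $-\inf\mathcal M^o$ by Lemma 2.2(b). The remaining inequalities follow from $\operatorname{int}F^o\subset F^\wedge\subset F^o$.

(b), (c) The two inclusions in (4.1) are equivalent for each $r$. Indeed, if $K_r\neq\emptyset$, then $0\in K_r$, and $K_r^{\sharp\sharp}=K_r$ by Lemma 2.2(a). If $K_r=\emptyset$, then $K_r^{\sharp\sharp}=\{0\}$, and since $F\neq\{0\}$ both inclusions mean $F=\emptyset$.

(d) The problems $(\mathcal P)$ and $(\mathcal M^\wedge)$ are identical, so (a) applies.

(e) By (2.3),

$$-\inf\mathcal N=\inf\{r:K_r^\wedge\subset\operatorname{int}F^o\},\qquad-\inf\mathcal Q=\inf\{r:K_r^\wedge\subset F^o\}.$$

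For $r<\omega$ the set $K_r^\wedge$ is open by Lemma 2.2(c), so these two inclusions are equivalent. Hence $\max\{\inf\mathcal N,-\omega\}=\max\{\inf\mathcal Q,-\omega\}$. By (a) and $\sup\mathcal M\leqslant\omega$,

$$\max\{\inf\mathcal N,-\omega\}\leqslant\inf\mathcal M^\wedge\leqslant\inf\mathcal Q\leqslant\max\{\inf\mathcal Q,-\omega\},$$

so all four numbers agree. □

Assertion (a) is slightly stronger than in [3], where $\inf\mathcal M^o=\inf\mathcal Q$ is stated only for Thach functions.

The conclusion of (e) is printed in [3] as

$$\inf\mathcal N=\inf\mathcal M^\wedge=\inf\mathcal Q. \tag{4.2}$$

Section 2 of [3] offers two conventions for the empty supremum $f^\wedge(0)$, namely $-\omega$ and $-\infty$. Our formula settles both. Note that $f^\wedge(y)\geqslant-\omega$ for $y\neq0$, and that 0 is never feasible for $(\mathcal M^\wedge)$ or $(\mathcal Q)$.

- Setting $f^\wedge(0)=-\omega$ replaces $f^\wedge$ by $\max\{f^\wedge,-\omega\}$, and hence $\inf\mathcal N$ by $\max\{\inf\mathcal N,-\omega\}$. With this convention, (e) is exactly (4.2).
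- Now keep $f^\wedge(0)=-\infty$. If $F$ is bounded, then $0\in\operatorname{int}F^o$ and $\inf\mathcal N\geqslant-\omega$. If $F$ is unbounded, then $0\notin\operatorname{int}F^o$ and $\inf\mathcal N=-\infty$. So, under the hypotheses of (e), relation (4.2) holds if and only if $F$ is bounded or $\omega=+\infty$.

**PROPOSITION 4.2.** *Let $\bar x\in F$ and $\bar x\sim\bar y$. Then $\bar y$ solves $(\mathcal M^\sharp)$ if and only if $\bar x$ maximizes $f^{\sharp\sharp}$ on $F$ and $\bar y$ minimizes $f^\sharp$ on $\{y:\bar x\sim y\}$.*

*Proof.* The point $\bar y$ is feasible for $(\mathcal M^\sharp)$. Each side of the equivalence says that equality holds throughout

$$-f^\sharp(\bar y)\leqslant f^{\sharp\sharp}(\bar x)\leqslant\sup f^{\sharp\sharp}(F)=-\inf\mathcal M^\sharp.\qquad\square$$

Every feasible $\bar y$ satisfies $\bar x\sim\bar y$ for some $\bar x\in F$, so this contains both parts of [3, Proposition 4.2].

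## 5. Combination of the two dualities

Dualizing twice produces

$$(\mathcal M^{\sharp\sharp})\ \ \text{maximize } f^{\sharp\sharp}\text{ on }F^{\sharp\sharp},\qquad(\mathcal R^{\sharp\sharp})\ \ \text{minimize } f^{\sharp\sharp}\text{ on }X\setminus C^{\sharp\sharp}.$$

Propositions 5.1 and 5.2 of [3] require only (2.2), with no separation argument.

**PROPOSITION 5.1.** *For arbitrary $f$, $F$ and $C$,*
$$\sup\mathcal M\geqslant-\inf\mathcal M^\sharp=\sup\mathcal M^{\sharp\sharp},\qquad\inf\mathcal R\leqslant-\sup\mathcal R^\sharp=\inf\mathcal R^{\sharp\sharp}.$$
*Equality holds throughout the first chain if $f=f^{\sharp\sharp}$, and throughout the second if $C=C^{\sharp\sharp}$.*

*Proof.* Since $-f^\sharp(y)\leqslant f(x)$ whenever $x\sim y$, we have $f^{\sharp\sharp}\leqslant f$. Applying this to $f^\sharp$, and using order reversal, gives $f^{\sharp\sharp\sharp}=f^\sharp$. As also $F^{\sharp\sharp\sharp}=F^\sharp$, formula (2.2) yields

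$$\sup f^{\sharp\sharp}(F)=-\inf\mathcal M^\sharp=\sup f^{\sharp\sharp}(F^{\sharp\sharp}),$$
$$\inf f(X\setminus C^{\sharp\sharp})=-\sup\mathcal R^\sharp=\inf f^{\sharp\sharp}(X\setminus C^{\sharp\sharp}).$$

All the assertions now follow from $f^{\sharp\sharp}\leqslant f$ and $C\subset C^{\sharp\sharp}$. □

## 6. Comparisons and examples

The table shows what each substantial assertion requires in [3], and what it requires here once Lemma 2.1 is available.

| Assertion | In [3] | Here |
|---|---|---|
| 3.1(b) | Lower semicontinuity of $f^o$ (Proposition 2.1), then a radial limit | $(C^\wedge)^o=C^{oo}$ |
| 3.1(d), (e) | Two separation arguments, each followed by estimates of values | $C^{\sharp\sharp}=C$ |
| 4.1(b), (c) | Sublevel sets of conjugates, sublevel sets of biconjugates, the greatest-minorant theorem, and a modification at 0 (Proposition 2.1, Corollaries 2.2–2.4) | $K_r^{\sharp\sharp}=K_r$ for nonempty $K_r$ |
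| 4.1(e) | Upper semicontinuity of $f^\wedge$ by weak\* cluster points (Lemma 2.6), then approximation of feasible points | $K_r^\wedge$ is open for $r<\omega$ |

The saving is modest for $(\mathcal R)$, whose original treatment is already direct, and is greatest for $(\mathcal M)$. One could also obtain 4.1(b), (c) from Volle's general theorem that a biconjugate is a level-set regularization [11]. That route still requires proving the theorem and handling the value at the origin, and (4.1) makes the theorem unnecessary. We know of no proof of the complete list of assertions other than the one in [3]. Individual zero-gap equalities have relatives in [4, 5, 7, 8], with which we have not made a line-by-line comparison.

We end with the two qualifications to [3].

**EXAMPLE 6.1.** Let $X=Y=F=\mathbb R$ and $f(x)=\min\{|x|,1\}$. This function is continuous and quasi-coercive. We have $F^o=F^\wedge=\{0\}$ and $f^\wedge(y)=-\min\{1/|y|,1\}$ for $y\neq0$. Thus $\inf\mathcal M^\wedge=\inf\mathcal Q=-1$, while the convention $f^\wedge(0)=-\infty$ gives $\inf\mathcal N=-\infty$. With that convention, the term $-\omega$ in Proposition 4.1(e) cannot be dropped.

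**EXAMPLE 6.2.** Let $X=Y=\mathbb R$, $C=(-1,2)$, $f(x)=|x|$, $\bar x=2$ and $\bar y=1/2$. Then $\bar y\in C^\wedge$, the point $\bar x$ minimizes $f$ on $\{x:x\bar y\geqslant1\}$, and $f(\bar x)+f^\wedge(\bar y)=0$. Yet the only solution of $(\mathcal R)$ is $-1$. So conditions (b), (d) and (e) of [3, Proposition 3.2], as printed, do not imply optimality. The equivalence of its conditions (a) and (c) is correct and is contained in Proposition 3.2 above.

## References

1. Atteia, M. and Elqortobi, A. (1981), Quasi-convex duality, in: *Optimization and Optimal Control*, Lecture Notes in Control and Inform. Sci. 30, Springer, Berlin, 3–8.
2. Chancelier, J.-P. and De Lara, M. (2026), Conditional infimum, hidden convexity and S-procedure, arXiv:2609.24661.
3. Penot, J.-P. (2001), Duality for anticonvex programs, *J. Global Optim.* 19: 163–182.
4. Rubinov, A.M. and Şimşek, B. (1995), Dual problems of quasiconvex maximisation, *Bull. Austral. Math. Soc.* 51: 139–144.
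5. Singer, I. (2006), *Duality for Nonconvex Approximation and Optimization*, Springer, New York.
6. Suzuki, S. (2012), Quasiconvex duality theorems with quasiconjugates and generator, *Mem. Fac. Sci. Eng. Shimane Univ. Ser. B* 45: 1–39.
7. Thach, P.T. (1991), Quasiconjugates of functions, duality relationship between quasiconvex minimization under a reverse convex constraint and quasiconvex maximization under a convex constraint, and applications, *J. Math. Anal. Appl.* 159: 299–322.
8. Thach, P.T. (1993), Global optimality criterion and a duality with a zero gap in nonconvex optimization, *SIAM J. Math. Anal.* 24: 1537–1556.
9. Tuy, H. (1991), Polyhedral annexation, dualization and dimension reduction technique in global optimization, *J. Global Optim.* 1: 229–244.
10. Tuy, H. (1992), The complementary convex structure in global optimization, *J. Global Optim.* 2: 21–40.
11. Volle, M. (1985), Conjugaison par tranches, *Ann. Mat. Pura Appl.* 139: 279–312.
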